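# Tight Lower Bounds for Counterfactual Explanation on Kolmogorov-Smirnov Test over Histograms and Sliding Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

A counterfactual explanation on a failed Kolmogorov-Smirnov (KS) test is a smallest part of the test set whose removal lets the test pass. The MOCHE algorithm of Cong, Chu, Yang and Pei finds its size by scanning upward from a lower bound. In this paper, we show that this scan is essentially optimal. Let the reference set and the test set have $m$ points each, and let $c_\alpha$ be the critical value. Approximation-wise, when the sets are given as histograms, additive error $\sqrt{2m}/c_\alpha+2$ is achievable in polynomial time, and any smaller leading constant is NP-hard to achieve. Runtime-wise, the scan takes $O(q\sqrt m)$ time on $q$ bins, and the Strong Exponential Time Hypothesis (SETH) rules out $q^{O(1)}m^{1/2-\varepsilon}$. Stream-wise, for a window of length $w$ sliding against a fixed reference set, we maintain the explanation size in $O(\sqrt w\log^2w)$ time per step, and SETH rules out $O(w^{1/2-\varepsilon})$. All results concern the ordinary one-dimensional test.

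## 1 Introduction

The KS test decides whether a test set $T$ of $m$ numbers is consistent with a reference set $R$ of $n$ numbers. Cong et al. [6] explain a failure by a smallest subset of $T$ whose removal reverses it. Their algorithm MOCHE first finds the common size $k$ of all explanations, and then selects the explanation that the user prefers. To find $k$, it computes a lower bound $\hat k$ by binary search and tries $\hat k,\hat k+1,\dots$ in turn. The estimation error $k-\hat k$ was at most 6 in their experiments, and they suggest regarding it as a constant in practice.

Their two applications invite much faster algorithms. Their COVID-19 data is a pair of histograms, on which the KS test takes time proportional to the number of bins. Their time series are processed by sliding windows, on which the KS test can be updated in logarithmic time [11, 15]. Can a failed test be explained about as quickly as it is conducted?

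**Example 1 (Motivation).** An analyst compares two months of case counts in three age groups, $(5000,384,4616)$ for $R$ and $(5195,0,4805)$ for $T$. The test fails at level $0.05$, with $\hat k=7$ and $k=19$. Although removing 19 suitable cases reverses the test, no set of 20 cases does. Thus binary search does not apply to $k$.

We show that this irregularity is rich enough to encode satisfiability. Put $G=\sqrt{m+m^2/n}\,/c_\alpha$, which is about $1.04\sqrt m$ when $m=n$ and $\alpha=0.05$. Our contributions are three pairs of matching bounds.

| Task, for sets of equal size | Achievable | Impossible for every $\varepsilon>0$ |
|---|---|---|
| Reverse a failed test on histograms in polynomial time | $k+G+2$ removals | $k+(1-\varepsilon)G$, unless P = NP |
| Compute $k$ from $q$ bins | time $O(q\sqrt m)$ | $q^{O(1)}m^{1/2-\varepsilon}$, under SETH |
| Maintain $k$ over a sliding test window | $O(\sqrt w\log^2 w)$ per step | $O(w^{1/2-\varepsilon})$, under SETH |

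The first two upper bounds come from a sharper analysis of MOCHE, and the third from a new data structure. The last lower bound needs no compressed input. It also holds when both windows slide, as in the experiments of [6].

## 2 Related Work

We know of no earlier complexity lower bound for explaining the one-dimensional KS test. Our study is related to KS explanations, Diophantine approximation and techniques for proving hardness.

Cong et al. [6] characterize the sizes of the subsets that reverse a test. Lemma 1 restates their characterization. Their worst-case bounds are $O(m)$ for $k-\hat k$ and $O(m(m+n))$ for the running time. Del Barrio et al. [8] study the KS distance after trimming. They allow fractional weights, so the integrality behind our results does not arise. Kifer et al. [15] and dos Reis et al. [11] maintain the KS statistic on streams, but do not produce explanations. For the hardness of counterfactual explanations on classifiers, see Artelt et al. [2]. There the model is part of the input, whereas our decision rule is fixed.

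Lagarias [16] proves that simultaneous Diophantine approximation is NP-complete. Eisenbrand and Rothvoß [12, 13] strengthen this and apply it to real-time scheduling and mixing sets. Deppert et al. [9] study congruences with interval remainders. These are the closest hardness results. Our sharp constant requires a particular promise, under which the fractional parts either cluster at one point or spread over the whole circle. We prove its hardness directly.

Several ingredients are borrowed. Signed weights on local assignments are used by Dinur [10] for lattice problems. The stabilization argument of Lemma 4 is in the spirit of flat extensions [7] and of the combinatorial gap theorem of Barto and Kozik [4]. Encoding assignments by residues goes back to Stockmeyer and Meyer [17]. Enumerating part of an assignment through updates is a standard way to apply SETH [5, 14] to dynamic problems [1].

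## 3 Problem Formulation and Analysis

In this section, we first fix the notation. Then we recall when a test can be reversed, and bound the length of MOCHE's scan.

### 3.1 The KS Test on Histograms

Fix a rational significance level $0<\alpha\le 2/e^2$, the range in which [6] guarantees an explanation. Then $c=c_\alpha=\sqrt{\ln(2/\alpha)/2}\ge1$. We assume $n\ge16$.

The multi-sets $R$ and $T$ are divided into consecutive *bins* $1,\dots,q$. Each bin is a single value or an interval containing no point of $R$. A *histogram input* lists the two counts of each bin in binary. A *run* $I$ is a nonempty set of consecutive bins, and $R(I)$ and $T(I)$ are its counts. A run is *inner* if it avoids bin 1. Define
$$\rho_i=\frac{R([1,i])}{n},\qquad \omega(s)=c\sqrt{s+s^2/n},\qquad \pi(s)=\frac{\omega(s)}s .$$

Suppose we keep $s\ge 1$ points of $T$, of which $K_i$ lie in the first $i$ bins. The test passes exactly when $|K_i-s\rho_i|\le\omega(s)$ for all $i$. In this case the removed subset is *qualified* and $s$ is *feasible*. The explanation size $k$ is $m$ minus the largest feasible $s$. Our lower bounds on computing $k$ also apply to computing the bin counts of an explanation, whatever the user's preference.

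We write $\operatorname{frac}(x)=x-\lfloor x\rfloor$, and $\|x\|$ for the distance from $x$ to the nearest integer. As in [6], our algorithms are measured in arithmetic operations. This hides no superpolynomial cost. Each rounding compares $\ln(2/\alpha)$ with rationals, and $|\ln(2/\alpha)-a/b|\ge b^{-O(1)}$ for integers $a$ and $b\ge2$ [3, Theorem 3.1]. Hence $O(\log(m+n))$ bits of precision suffice.

SETH states that for every $\varepsilon>0$ there is a $\kappa$ such that $\kappa$-SAT on $N$ variables cannot be solved in $O(2^{(1-\varepsilon)N})$ time.

### 3.2 Existence of Qualified Subsets

The *surplus* and the *slack* of a run $I$ are
$$e_I(s)=T(I)-\frac sn R(I),\qquad \lambda_I(s)=e_I(s)+2\omega(s).$$

**Lemma 1** (after [6, Theorem 1]). *An integer $s\in[1,m]$ is feasible if and only if both of the following hold.*

- **(A)** *$e_I(s)+\omega(s)\ge0$ for every prefix and every suffix $I$.*
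- **(B)** *$\operatorname{frac}(s\rho_j+\omega(s))\le\lambda_I(s)$ for every inner run $I=(j,i]$.*

*Proof.* Put $\omega=\omega(s)$ and $u_j=\lfloor s\rho_j+\omega\rfloor$. The conditions for prefixes, suffixes and inner runs say, respectively,
$$T([1,i])\ge s\rho_i-\omega,\qquad u_j+T((j,q])\ge s,\qquad u_j+T((j,i])\ge s\rho_i-\omega .$$

(Necessity) These follow from $s\rho_i-\omega\le K_i\le u_i$, $K_q=s$ and $K_i-K_j\le T((j,i])$.

(Sufficiency) Set $K_0=0$ and $K_i=\min(K_{i-1}+T(\{i\}),u_i,s)$. This sequence is nondecreasing and respects the bin counts. Moreover, $K_i$ is the minimum of $s$, $T([1,i])$ and the numbers $u_j+T((j,i])$ for $1\le j\le i$. So $s\rho_i-\omega\le K_i\le u_i$ and $K_q=s$. ∎

Call $s$ *admissible* if (A) holds and every inner run has nonnegative slack. This is the relaxation in [6, Theorem 2], where $e_{[1,i]}(m-h)$ and $\omega(m-h)$ are written $\Gamma(i,h)$ and $\Omega(h)$. Thus $\hat k$ is $m$ minus the largest admissible $s$.

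**Example 2.** In Example 1, the integer $K_1=K_2$ must lie in $[0.5384s-\omega(s),\,0.5s+\omega(s)]$. After 7, 19 and 20 removals, this interval is approximately $[5188.27,5188.46]$, $[5181.98,5182.29]$ and $[5181.46,5181.78]$. Only the second contains an integer.

### 3.3 Bounding the Estimation Error

**Lemma 2.** *Let $I$ be a run and let $1\le s\le s_1\le m$ be integers.*

1. *If $e_I+\omega$ is nonnegative at $s_1$, it is nonnegative at $s$. Also, $\lambda_I(s)\ge\min(1,\lambda_I(s_1))$.*
2. *If $\lambda_I(s_1)\ge0$ and $s_1-s\ge G+1$, then $\lambda_I(s)\ge1$.*

*Proof.* The function $\omega$ is concave, $\omega(1)\ge1$ and $e_I(1)\ge-1$. This proves part 1, and shows that $\lambda_I(1)\ge1$.

For part 2, put $d=s_1-s$ and suppose $\lambda_I(s)<1$. Then $s\ge2$, and
$$2(\pi(s)-\pi(s_1))\le\frac{\lambda_I(s)}s-\frac{\lambda_I(s_1)}{s_1}<\frac1s .$$
Since $\pi(s)^2-\pi(s_1)^2=c^2d/(ss_1)$, we obtain
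$$\frac{c^2d}{s_1}<\frac{\pi(s)+\pi(s_1)}2<\pi(s_1)+\frac1{4s}.$$
The middle term is at most $c\sqrt{1/2+1/16}=3c/4$, so $s>s_1/4$. The outer inequality now gives $d<(\omega(s_1)+1)/c^2\le G+1$, a contradiction. ∎

**Proposition 1.** *We have $\hat k\le k<\hat k+G+2$. On histograms, MOCHE finds $k$ in $O(q(\log m+G))$ time, and a qualified subset of size less than $k+G+2$ can be found in $O(q\log m)$ time.*

*Proof.* A run with slack at least 1 satisfies (B). By Lemma 2, $\max(1,m-\hat k-\lceil G\rceil-1)$ is therefore feasible. Admissibility and feasibility of one size are each checked in one pass over the bins [6], and the proof of Lemma 1 constructs the subset. ∎

## 4 Encoding Diophantine Constraints in a Failed KS Test

In this section, we build the instances used in all our lower bounds. Consider a bin with slack below 1, which we call an armed *trap*. By (B), it confines $s\rho_j+\omega(s)$ to an arc of the circle $\mathbb R/\mathbb Z$. The frequency $\rho_j$ is the position of the trap in the reference distribution, so we can choose it. We separate the traps by *buffers*, which prevent them from interacting.

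### 4.1 Traps and Buffers

We are given integers $Q\ge4$, $\tau\ge0$ and $L\ge 1$, a multiple $n$ of $Q$, and a rational *width* $\theta\in[0,1]$. We are also given rational *phases* $\varphi_1,\dots,\varphi_L$ and rational *frequencies* $a_1<\dots<a_L$. Put
$$\mu=1-1/Q,\qquad s_0=\mu n,\qquad \omega_0=\omega(s_0),\qquad W=4(\tau+Q)+6c\sqrt n .$$
With $a_0=0$ and $a_{L+1}=1$, we require
$$a_{\ell+1}-a_\ell\ge W/n\quad(0\le\ell\le L),\qquad s_0+5L\le m\le n. \tag{1}$$
These conditions imply $n\ge144$ and $10\le\omega_0\le c\sqrt{2n}\le W/4$.

The bins are single values $B_0<X_1<B_1<\dots<X_L<B_L$. The $X_\ell$ are traps and the $B_\ell$ are buffers. Each trap is declared *armed* or *disarmed*.

*Step 1.* Let $Z=\lceil Q(\theta-2\omega_0)\rceil<0$. Choose an integer $t\in[\tau,\tau+Q)$ with $t\equiv Z\pmod{Q-1}$, and put $r=(Qt-Z)/(Q-1)$. Then
$$\theta':=t-\mu r+2\omega_0\in[\theta,\theta+1/Q),\qquad t<r\le2(t+2\omega_0)\le W-Q .$$
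Each trap receives $r$ reference points. It receives $t$ test points if armed, and $t+1$ if disarmed.

*Step 2.* As $b$ ranges over $Q$ consecutive integers, $\mu b$ takes every multiple of $1/Q$ modulo 1. Choose an integer $b_\ell\in(a_\ell n-Q,a_\ell n]$ with
$$\|\mu b_\ell+\omega_0-\varphi_\ell\|\le1/Q .$$
Distribute the remaining reference points among the buffers so that exactly $b_\ell$ reference points precede $X_\ell$. This is possible by (1), since $r+Q\le W$.

*Step 3.* Choose the test counts of $B_1,\dots,B_L$ so that
$$e_{B_\ell}(s_0)\in[2\omega_0+1,2\omega_0+2)\quad(1\le \ell<L),\qquad e_{B_L}(s_0)\in[\omega_0-4,\omega_0-3).$$
Put the remaining test points in $B_0$, so that $|T|=m$.

All counts are computable in polynomial time. Arming a trap moves one test point from that trap to $B_0$ and changes nothing else.

### 4.2 Feasible Sizes

**Lemma 3.** *The test count of $B_0$ is positive, and the following hold.*

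1. *No $s\ge s_0$ is admissible. In particular, $R$ and $T$ fail the test.*
2. *The size $s_0-y$ is admissible for every integer $y$ with $8/(1-a_L)\le y<s_0$.*
3. *For each integer $1\le y<s_0$, there are numbers $\delta,\lambda,\xi_1,\dots,\xi_L$ such that (B) holds at $s_0-y$ if and only if*
$$\operatorname{frac}(\varphi_\ell-ya_\ell-\delta+\xi_\ell)\le\lambda\quad\text{for every armed trap }X_\ell. \tag{2}$$
*They satisfy $0\le\delta\le yW/n$, $|\xi_\ell|\le1/Q+yQ/n$, and*
$$\theta\le\lambda\le\theta+\frac1Q+\min\Big(\frac{yW}n,\ \frac{y(\tau+Q)}{s_0}+\frac y{\mu G}\Big).$$

*Proof.* We first evaluate surpluses at $s_0$. A trap has surplus in $[-2\omega_0,-2\omega_0+3)$. A trap together with one of $B_1,\dots,B_{L-1}$ has surplus in $[1,5)$. Hence, for $\ell\ge1$:

- the suffix starting at $X_\ell$ has surplus in $[-\omega_0-4,\,-\omega_0+5(L-\ell))$;
- the suffix starting at $B_\ell$ has surplus in $[\omega_0-4,\,\omega_0+5(L-\ell))$.

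The total surplus is $m-s_0\ge5L$. So $B_0$ has positive surplus, and every prefix has surplus at least $-\omega_0$. The suffix starting at $X_L$ violates (A) at $s_0$, and by Lemma 2 at all larger sizes. This proves part 1.

Now let $s=s_0-y$ and $\delta=\omega_0-\omega(s)$. Since $\pi$ is decreasing,
$$0\le\delta\le y\omega_0/s_0\le yW/(2n)\le y(1-a_L)/2 .$$
By Lemma 2, only a suffix $I$ starting at a trap can violate (A) at $s$. Such a suffix has $R(I)/n\ge1-a_L$, so
$$e_I(s)+\omega(s)\ge-4+y(1-a_L)-\delta\ge-4+y(1-a_L)/2 .$$
Thus (A) holds when $y\ge8/(1-a_L)$.

Next, every inner run other than a single armed trap has slack at least 1 at $s_0$. A disarmed trap has slack $\theta'+1$. A run containing $B_L$ has slack at least $\omega_0-4$. Any other such run has $b\ge1$ buffers and at most $b+1$ traps, so its slack is at least
$$2\omega_0+b(2\omega_0+1)-2(b+1)\omega_0=b.$$
By Lemma 2, all these runs have slack at least 1 at $s$, and satisfy (B). The armed traps have a common slack $\lambda\ge\min(1,\theta')\ge\theta$ at $s$. This completes part 2.

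For an armed trap $X_\ell$, Step 2 gives
$$sb_\ell/n+\omega(s)=(\mu b_\ell+\omega_0)-yb_\ell/n-\delta\equiv\varphi_\ell-ya_\ell-\delta+\xi_\ell\pmod1,$$
with $\xi_\ell$ as claimed. Finally, $\lambda=\theta'+yr/n-2\delta\le\theta'+yW/n$. Using $r/n\le(t+2\omega_0)/s_0$ instead, we get
$$\lambda-\theta'-\frac{yt}{s_0}\le2s(\pi(s)-\pi(s_0))=\frac{2c^2y}{s_0(\pi(s)+\pi(s_0))}\le\frac{c^2y}{\omega_0}\le\frac y{\mu G}.$$
The last step uses $\omega_0\ge\mu\,\omega(n)\ge\mu\,\omega(m)=\mu c^2G$. ∎

## 5 Approximating Explanation Size

In this section, we show that the error $G$ in Proposition 1 is optimal, including its constant. As $y$ approaches $G$, the arc allowed by (2) can cover nearly the whole circle. To keep rejecting, we need the points $\varphi_\ell-ya_\ell$ to be spread around the circle for every $y$. We first construct such systems from formulas, and then apply Lemma 3.

### 5.1 Sparse Local Assignments

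Let $\Phi$ be a 3-CNF formula with three distinct variables in each clause, and fix an integer $C\ge1$. For a set $S$ of variables, let $\mathcal A(S)$ be the set of assignments to $S$ that satisfy every clause contained in $S$.

Introduce a coordinate $z_{S,\sigma}$ for each $|S|\le3C$ and $\sigma\in\mathcal A(S)$. Write $z_\emptyset$ for the single coordinate of the empty set. For $|S|<3C$, $\sigma\in\mathcal A(S)$ and $v\notin S$, define the *consistency form*
$$z_{S,\sigma}-\sum_{\sigma'\in\mathcal A(S\cup\{v\}):\ \sigma'\text{ extends }\sigma}z_{S\cup\{v\},\sigma'} .$$
It has at most three terms.

**Lemma 4.** *Let $\zeta$ be a vector over a field on which all consistency forms vanish. Suppose $\zeta_\emptyset\ne0$ and each $S$ has at most $C$ nonzero coordinates. Then $\Phi$ is satisfiable.*

*Proof.* Let $\operatorname{supp}(S)=\{\sigma:\zeta_{S,\sigma}\ne0\}$. If $S\subseteq S'$, each member of $\operatorname{supp}(S)$ has an extension in $\operatorname{supp}(S')$.

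Start from $S=\emptyset$, and add up to three variables whenever doing so enlarges the support. This stops after at most $C-1$ steps. For the final $S$ and every set $A$ of at most three variables, $|\operatorname{supp}(S\cup A)|=|\operatorname{supp}(S)|$.

Fix $\sigma\in\operatorname{supp}(S)$. By counting, it has exactly one extension $\sigma_A\in\operatorname{supp}(S\cup A)$. For $v\in A$, the assignment $\sigma_{\{v\}}$ has an extension in $\operatorname{supp}(S\cup A)$, which must be $\sigma_A$. So the global assignment $v\mapsto\sigma_{\{v\}}(v)$ agrees with $\sigma_A$ on $A$. Taking $A$ to be the variables of a clause shows that it satisfies that clause. ∎

### 5.2 Clustered or Dense Fractional Parts

**Lemma 5.** *Fix a prime $p\ge5$. From $\Phi$ one can compute in polynomial time an integer $P\ge2$, distinct frequencies $a_\ell\in\{1/P,\dots,(P-1)/P\}$ and rational phases $\varphi_\ell$ such that:*

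1. *If $\Phi$ is satisfiable, some integer $y$ has $\|\varphi_\ell-ya_\ell\|\le2/p$ for all $\ell$.*
2. *Otherwise, for every integer $y$, the points $\varphi_\ell-ya_\ell$ meet every closed arc of length $2/p$ in $\mathbb R/\mathbb Z$.*

*Proof.* Put $F=(p-1)!$, $H=3pF$ and $C=(pF)^2$. Number the coordinates of Section 5.1 as $z_1,\dots,z_D$. The *basic forms* are the consistency forms, $z_\emptyset$, and $pz_1,\dots,pz_D$. Let $U$ be the set consisting of

- the forms $jf$, where $f$ is basic and $1\le j\le pH$;
- the sums $\sum_{\sigma\in Y}z_{S,\sigma}$, where $1\le|S|\le3C$ and $\emptyset\ne Y\subseteq\mathcal A(S)$.

Give $u\in U$ the phase $\varphi(u)=j/p$ if $u=jz_\emptyset$ for an integer $j$, and phase 0 otherwise. Then $\varphi(jf)=j\varphi(f)$ for every basic $f$.

Write $u=\sum u_iz_i$. Put $M=p\max_{u\in U}\sum_i|u_i|$ and $P=M^D$, and give $u$ the frequency $a(u)=\operatorname{frac}(\sum_iu_iM^{-i})$. Corresponding coefficients of two forms in $U\cup\{0\}$ differ by less than $M$. Hence the frequencies are distinct and nonzero. For fixed $p$, both $|U|$ and $\log P$ are polynomial. For every integer $y$,
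$$ya(u)\equiv u(y/M,\dots,y/M^D)\pmod 1. \tag{3}$$

(Satisfiable case) Fix a satisfying assignment. Let $x_{S,\sigma}$ be 1 if $\sigma$ agrees with it, and 0 otherwise. Then $\|u(x/p)-\varphi(u)\|\le1/p$ for all $u\in U$. Take the integer $y=\sum_ix_iM^i/p$. Since $p\mid M$, we have $\|y/M^i-x_i/p\|\le1/M$ for all $i$. Part 1 follows from (3).

(Unsatisfiable case) Suppose that, for some real vector $z$, the points $u(z)-\varphi(u)$ miss a closed arc of length $2/p$. By (3) and reflection, it suffices to derive a contradiction.

Let $f$ be basic and let $\psi=f(z)-\varphi(f)$. By Dirichlet's theorem, $\|d\psi\|\le1/p$ for some $1\le d<p$. The multiples $d\psi,2d\psi,\dots,Hd\psi$ are among our points. If $\|d\psi\|\ge1/H$, they go around the circle leaving no gap longer than $1/p$, which is impossible. Since $d\mid F$, we conclude that
$$f(z)-\varphi(f)\text{ is within }1/H\text{ of a multiple of }1/F. \tag{4}$$

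Applying (4) to $pz_i$ gives integers $\zeta_i$ with $|z_i-\zeta_i/(pF)|\le1/(pH)$.

Now let $f$ be a consistency form or $z_\emptyset$. The number $f(\zeta)/(pF)-\varphi(f)$ is a multiple of $1/(pF)$. By (4), it is within $1/H+3/(pH)<1/(pF)$ of a multiple of $1/F$, so it equals that multiple. Therefore all consistency forms vanish on $\zeta$ modulo $p$, and $\zeta_\emptyset\equiv F\not\equiv0\pmod p$.

By Lemma 4 over $\mathbb F_p$, some $S\neq\emptyset$ has more than $(pF)^2$ coordinates $\zeta_{S,\sigma}$ not divisible by $p$. At least $pF$ of them share a residue $\zeta^*$ modulo $pF$. For $i=1,\dots,p$, sum $iF$ of the corresponding coordinates of $z$. This sum is one of our points, and it lies within $F/H=1/(3p)$ of $i\zeta^*/p$ modulo 1. Since $p\nmid\zeta^*$, every multiple of $1/p$ is approximated in this way. So no closed arc of length $2/p$ is missed. ∎

### 5.3 The Approximation Threshold

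**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Given the histograms of a failed KS test, each of the following is NP-hard.*

1. *With $m=n$ and a given integer $K$, distinguish $k\le K$ from $k>K+(1-\varepsilon)G$.*
2. *With $(1-\varepsilon)n\le m\le n$, distinguish $k\le m^\varepsilon$ from $k>(1-\varepsilon)G$.*

*Proof.* Apply Lemma 5 with a prime $p>50/\varepsilon$, and sort the $L<P$ frequencies. Use the construction of Section 4 with all traps armed, phases $\varphi_\ell+5/p$, and
$$Q=p,\qquad\tau=0,\qquad\theta=10/p,\qquad n=pP^\nu .$$
Take $m=n$ for part 1 and $m=s_0+5L$ for part 2. Both $W$ and $G$ are $\Theta(\sqrt n)$. So a large constant $\nu$, depending only on $\alpha$ and $\varepsilon$, ensures
$$\frac{9P(W+p)}n\le\frac1p,\quad 5P\le\frac np,\quad\frac{Gp}{s_0}\le\frac1p,\quad9P\le\frac{\varepsilon G}2,\quad14P\le m^\varepsilon .$$
In particular, (1) holds.

Suppose $\Phi$ is satisfiable. By periodicity, we can take the integer $y$ of Lemma 5 in $[8P,9P)$. Since $1-a_L\ge1/P$, the size $s_0-y$ is admissible. Also $\delta+|\xi_\ell|\le2/p$, so every fractional part in (2) lies in $[1/p,9/p]$, which is below $\lambda$. Hence $k<m-s_0+9P$.

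Suppose $\Phi$ is unsatisfiable, and let $1\le y\le(1-\varepsilon/2)G$. Lemma 3 gives $|\xi_\ell|\le2/p$ and
$$\lambda\le12/p+(1-\varepsilon/2)(1+2/p)<1-11/p .$$
The shift $\delta$ is the same for all traps. By Lemma 5, some $\varphi_\ell+5/p-ya_\ell-\delta$ lies in $[-5/p,-3/p]$ modulo 1. The corresponding fractional part in (2) is at least $1-7/p>\lambda$. Hence $k>m-s_0+(1-\varepsilon/2)G$.

Part 1 follows with $K=n-s_0+9P$. Part 2 follows from $5L+9P<14P\le m^\varepsilon$. ∎

Thus, unless P = NP, no polynomial-time algorithm on histograms always returns a qualified subset of size at most $k+(1-\varepsilon)G$. Applying part 2 with $\varepsilon/2$ also excludes size $m^{1/2-\varepsilon}k$. Proposition 1 matches both bounds for $m\le n$.

**Example 3.** The proof also gives an unconditional statement. Fix one unsatisfiable formula, take $m=n$, and let $\nu$ grow. The number of bins stays constant, and $\hat k\le n-s_0+8P$ by Lemma 3. Hence $k-\hat k>(1-\varepsilon)G$, so the leading constant in our bound on MOCHE's estimation error is sharp.

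## 6 Searching for Exact Explanation Size

In this section, we show that no exact method improves on the exponent of MOCHE's scan. We first encode a formula on $N$ variables using only $2^{N+o(N)}$ candidate values of $y$. Then we turn the encoding into traps.

### 6.1 Forbidden Arcs

**Lemma 6.** *Fix $\kappa$. For all large $N$ there are an integer $Q$ with $N\le Q\le N^{O(1)}$, a power of two $P$ with $2^NQ\le P\le2^{N+o(N)}$, and a set $V$ of at most $Q$ odd residues modulo $P$, with the following property. Each $\kappa$-CNF formula $\Phi$ on $N$ variables can be converted in polynomial time into a nonempty set $\Lambda\subseteq V\times\{0,\dots,Q-1\}$ such that:*

1. *If $\Phi$ is satisfiable, some integer $y$ has $\|j/Q-yv/P\|\ge10/Q$ for all $(v,j)\in\Lambda$.*
2. *Otherwise, every integer $y$ has $\|j/Q-yv/P\|\le1/Q$ for some $(v,j)\in\Lambda$.*

*Proof.* Let $b=\lfloor\log_2N\rfloor$, and split the variables into $\lceil N/b\rceil$ groups of size at most $b$. By the prime number theorem, we can give the groups distinct primes in $[N,2N]$. Their product $\Pi$ lies between $2^N$ and $2^{N+o(N)}$.

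An integer $y$ encodes an assignment, in which each group reads the low bits of $y$ modulo its prime. By the Chinese remainder theorem, every assignment is encoded by some $y\in[0,\Pi)$. The truth of a clause depends only on $y$ modulo the product $d$ of the primes of its groups, and $d\le(2N)^\kappa$. We replace any empty clause by two contradictory unit clauses.

Put $Q=30(2N)^\kappa$, and let $P$ be the least power of two with $P\ge Q\Pi$. For $2\le d\le(2N)^\kappa$, choose an odd $v_d$ with $|v_d/P-1/d|\le1/P$. Let $V$ consist of these numbers and 1. The set $\Lambda$ contains

- every $(1,j)$ with $\|j/Q\|\ge11/Q$;
- for each clause with modulus $d$ and each residue $f$ modulo $d$ that falsifies it, every $(v_d,j)$ with $\|j/Q-f/d\|\le12/Q$.

(Satisfiable case) Let $y\in[0,\Pi)$ encode a satisfying assignment, so that $y/P\le1/Q$. Pairs of the first kind give distance at least $10/Q$. Pairs of the second kind give distance at least $1/d-13/Q\ge17/Q$.

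(Unsatisfiable case) We may assume $|y|\le P/2$. Let $j/Q$ be nearest to $y/P$ on the circle. If $(1,j)\in\Lambda$, we are done. Otherwise $|y|/P\le11/Q$. The assignment encoded by $y$ falsifies some clause, say with modulus $d$ and residue $f$. Then $\|yv_d/P-f/d\|\le11/Q$. The multiple $j'/Q$ nearest to $yv_d/P$ therefore has $(v_d,j')\in\Lambda$. ∎

### 6.2 Optimality of the Scan

With $P$ and $Q$ from Lemma 6, set
$$m=n=P^2Q^6,\qquad\tau=PQ,\qquad\theta=1-12/Q,\qquad\eta=1/(9PQ^2).$$
For odd $v\in[1,P)$ and $0\le j<Q$, let *trap $(v,j)$* have frequency $v/P-j\eta$ and phase $(j-5)/Q$.

These frequencies are at least $\eta$ apart and lie in $[\eta,1-1/P]$. For large $N$ we have $W/n\le(8+6c)/(PQ^3)\le\eta$. There are $PQ/2\le n/(5Q)$ traps in all. Thus every nonempty collection of them satisfies (1).

For odd $\gamma$, write $\gamma\Lambda=\{(\gamma v\bmod P,\ j):(v,j)\in\Lambda\}$.

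**Lemma 7.** *Build $R$ and $T$ from any collection of these traps in which the armed ones are exactly $\gamma\Lambda$. Then $\Phi$ is satisfiable if and only if $k<n/Q+9P$.*

*Proof.* Multiplication by $\gamma$ permutes the residues modulo $P$, so both conclusions of Lemma 6 hold for $\gamma\Lambda$.

Let $1\le y<9P$. By Lemma 3, $\lambda\in[1-12/Q,\,1-10/Q]$. For trap $(v,j)$, the argument of the fractional part in (2) differs from $(j-5)/Q-yv/P$ by at most
$$yj\eta+\delta+|\xi_\ell|\le2/Q+2/Q^2\le3/Q .$$
If $\|j/Q-yv/P\|\ge10/Q$, the fractional part lies in $[2/Q,1-12/Q]$ and the trap satisfies (2). If $\|j/Q-yv/P\|\le1/Q$, it lies in $[1-9/Q,1-1/Q]$ and the trap violates (2).

If $\Phi$ is satisfiable, take its integer $y$ in $[8P,9P)$. Then $s_0-y$ is admissible and satisfies (B), so it is feasible. Otherwise, no size above $s_0-9P$ is feasible. Since $m-s_0=n/Q$, the lemma follows. ∎

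**Theorem 2.** *Under SETH, for every $\varepsilon>0$, no algorithm computes $k$ from histograms in $q^{O(1)}m^{1/2-\varepsilon}$ time, even when $m=n$.*

*Proof.* We may assume $\varepsilon<1/2$. Apply Lemma 7 with $\gamma=1$, using only the traps in $\Lambda$. The histograms are built in polynomial time, with $q=N^{O(1)}$ and $m=2^{2N+o(N)}$. The algorithm would solve $\kappa$-SAT in $2^{(1-2\varepsilon)N+o(N)}$ time for every $\kappa$. ∎

## 7 Maintaining Explanation Size over Sliding Windows

In this section, the data points are listed explicitly. The reference set has $w$ points, and the test set consists of the last $w$ values of a time series. We must report $k$ after each step, with $k=0$ for a passed test. We first prove the lower bound and then match it.

### 7.1 A Lower Bound

A trap is armed when one of its test points expires, and disarmed when a replacement arrives. The replacement then stays for $w$ steps, so a trap can be armed only about $\tau$ times within one window length. The multipliers $\gamma$ overcome this limit by spreading the work over all traps.

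**Theorem 3.** *Under SETH, the following are impossible for every $\varepsilon>0$.*

1. *Given $R$ and a series of length $2w$, compute $k$ for all windows in $O(w^{3/2-\varepsilon})$ time.*
2. *Do the same for a series of length $3w$, where each reference set is the window immediately preceding the test window.*
3. *After polynomial-time preprocessing of $R$, maintain $k$ in $O(w^{1/2-\varepsilon})$ amortized time per arriving value.*

*Proof.* We may assume $\varepsilon<1/2$. Use all $PQ/2$ traps of Section 6.2, so that $w=P^2Q^6=2^{2N+o(N)}$. The set $R$ depends only on $N$ and $\kappa$.

(Part 1) Take a $\kappa$-CNF formula on $3N$ variables. Each assignment to its first $2N$ variables leaves a formula on $N$ variables. Convert these by Lemma 6 into sets $\Lambda_i$, for $1\le i\le2^{2N}$, numbered in nondecreasing order of size. Put $A_i=(2i-1)\Lambda_i$ and $A_0=\emptyset$.

Over $P/2$ consecutive indices, each odd multiplier modulo $P$ occurs once. If trap $(v',j)$ belongs to $A_i$, then $(2i-1)v\equiv v'\pmod P$ for some $v\in V$. This happens for at most $|V|\le Q$ of those indices. Since $2^{2N}\le P^2/2$, each trap belongs to at most $PQ=\tau\le t$ of the sets $A_i$.

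The first window is the test set with all traps disarmed. Order it to begin with one point from each trap of $A_1$, then one from each trap of $A_2$, and so on. The preceding count shows that every trap has enough points.

Round $i$ consists of the $|A_i|$ steps in which the points listed for $A_i$ expire. In this round, the arriving values are one point for each trap of $A_{i-1}$, and $|A_i|-|A_{i-1}|$ points of $B_0$. After the last round, pad the series to length $2w$.

At the end of round $i$, the window is the test set in which exactly the traps of $A_i$ are armed. By Lemma 7, its explanation size decides the $i$-th formula. The series is built in $2^{2N+o(N)}$ time. So the algorithm would solve $\kappa$-SAT on $3N$ variables in $2^{(3-2\varepsilon)N+o(N)}$ time, contradicting SETH.

(Part 2) Prepend $R$ to the series. Order it to begin with the same $\sum_i|A_i|$ values as the first test window, which is possible because $r>t$. During all rounds, the value leaving the reference window equals the value entering it. The reference set thus remains $R$, and the argument of part 1 applies.

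(Part 3) Suppose preprocessing takes $O(w^\beta)$ time for an integer $\beta\ge1$. Split a formula on $(2\beta+3)N$ variables into $2^{2\beta N}$ formulas on $3N$ variables, and concatenate their series. Preprocessing $R$ once and processing this stream takes $2^{(2\beta+3-2\varepsilon)N+o(N)}$ time. This again contradicts SETH. ∎

### 7.2 A Matching Data Structure

**Theorem 4.** *Let $R$ be fixed and $|R|=|T|=w$. After $O(w^{3/2}\log w)$ preprocessing, $k$ can be maintained in $O(\sqrt w\log^2w)$ worst-case time per replacement of a test point. The lower bound $\hat k$ alone can be maintained in $O(\log^3w)$ time.*

*Proof.* Use as bins the distinct values of $R$ and the open intervals they delimit, so that $q\le2w+1$. Write $e_i(s)=T([1,i])-s\rho_i$. A prefix-sum tree evaluates any $e_i(s)$ in $O(\log w)$ time. Condition (B) for the run $(j,i]$ is equivalent to
$$\lceil e_j(s)-\omega(s)\rceil\le e_i(s)+\omega(s).$$

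Build a balanced binary tree on the bins. The slopes $-\rho_i$ are nonincreasing in $i$. So, at each node, the maximum of $e_i(s)$ over the left child minus the maximum over the right child is nondecreasing in $s$. The same holds for minima. Store the two positions in $\{1,\dots,w\}$ at which these differences change sign.

The maximum or minimum over a subtree, for a given $s$, can now be found in $O(\log w)$ time by descending to the leaf that attains it. Once the descendants of a node are up to date, binary search finds its two positions in $O(\log^2w)$ time.

For an internal node $x$, let $E^+_x(s)$ be the maximum over its left child and $E^-_x(s)$ the minimum over its right child. All pairs $j<i$ separated at $x$ satisfy (B) exactly when
$$\lceil E^+_x(s)-\omega(s)\rceil\le E^-_x(s)+\omega(s). \tag{5}$$
Let $s_x$ be the largest integer $s\le w$ for which (5) holds without the ceiling. By Lemma 2, it can be found by binary search. Moreover, (5) fails for all $s>s_x$ and holds for all $s\le s_x-G-1$.

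Test the $O(\sqrt w)$ remaining sizes, and store at $x$ the list of those violating (5). This takes $O(\sqrt w\log w)$ time. Also keep subtree minima of the $s_x$, and an array recording how many lists contain each size.

A replacement changes at most two bins. At a node that is an ancestor of neither, all functions $e_i$ in the subtree shift by the same integer. Its stored data remain valid. We rebuild the other $O(\log w)$ nodes from the bottom up and adjust the array, in $O(\sqrt w\log^2w)$ time.

Condition (A) reads $\min_ie_i(s)\ge-\omega(s)$ and $\max_ie_i(s)\le w-s+\omega(s)$. Binary search at the root finds the largest size satisfying it. The minimum of this size and all $s_x$ is $w-\hat k$. A size $s\le w-\hat k$ is feasible exactly when its array entry is zero. By Proposition 1, a downward scan finds the largest such size in $O(\sqrt w)$ time.

Preprocessing builds $O(w)$ nodes. If the lists are omitted, we obtain $\hat k$ in $O(\log^3w)$ time per replacement. ∎

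Under SETH, the explanation sizes of $w$ consecutive windows against a fixed reference set therefore take $w^{3/2\pm o(1)}$ time. The KS tests themselves, and all the estimates $\hat k$, take nearly linear time.

## 8 Conclusions

In this paper, we determine how far the size search of MOCHE can be improved on histograms and sliding windows. In both settings $\hat k$ is cheap, and the difficulty lies in the fewer than $G+2$ further candidates. Polynomial-time algorithms on histograms cannot reduce this uncertainty by any constant factor unless P = NP, and the exponent of exhaustive scanning is optimal under SETH.

These are worst-case results, so they are compatible with the small estimation errors measured in [6]. They do not give a superlinear lower bound for a single test on explicitly listed points. Our data structure requires a fixed reference set, and whether the exponent $1/2$ can be attained when both windows slide remains open.

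## References

[1] A. Abboud and V. Vassilevska Williams. Popular conjectures imply strong lower bounds for dynamic problems. FOCS 2014.

[2] A. Artelt, M. Olsen and K. Tierney. On the hardness of computing counterfactual and semifactual explanations in XAI. arXiv:2601.09455, 2026.

[3] A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

[4] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022.

[5] C. Calabro, R. Impagliazzo and R. Paturi. The complexity of satisfiability of small depth circuits. IWPEC 2009.

[6] Z. Cong, L. Chu, Y. Yang and J. Pei. Comprehensible counterfactual explanation on Kolmogorov-Smirnov test. PVLDB 14(9), 2021. arXiv:2011.01223.

[7] R. Curto and L. Fialkow. Solution of the truncated complex moment problem for flat data. Memoirs of the AMS 119, 1996.

[8] E. del Barrio, H. Inouzhe and C. Matrán. On approximate validation of models: A Kolmogorov-Smirnov based approach. arXiv:1903.08687, 2019.

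[9] M. Deppert, K. Jansen and K.-M. Klein. Fuzzy simultaneous congruences. MFCS 2021.

[10] I. Dinur. Approximating SVP$_\infty$ to within almost-polynomial factors is NP-hard. Theoretical Computer Science 285, 2002.

[11] D. dos Reis, P. Flach, S. Matwin and G. Batista. Fast unsupervised online drift detection using incremental Kolmogorov-Smirnov test. KDD 2016.

[12] F. Eisenbrand and T. Rothvoß. Static-priority real-time scheduling: Response time computation is NP-hard. RTSS 2008.

[13] F. Eisenbrand and T. Rothvoß. New hardness results for Diophantine approximation. APPROX 2009.

[14] R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. Journal of Computer and System Sciences 62, 2001.

[15] D. Kifer, S. Ben-David and J. Gehrke. Detecting change in data streams. VLDB 2004.

[16] J. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. SIAM Journal on Computing 14, 1985.

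[17] L. Stockmeyer and A. Meyer. Word problems requiring exponential time. STOC 1973.
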